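# Smoothed Analysis of Stable MIMO Systems Identification under the Fisher Volume

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how often the identification of a real, stable, discrete-time linear system of order $n$, with $p$ inputs and $m$ outputs, is ill-conditioned. Systems are counted by the Fisher volume, which is the surface measure on the manifold of impulse responses. We prove that, among the systems of Hankel norm at most one, all but a fraction $\delta$ are polynomially conditioned. Their smallest Hankel singular value, stability margin and reciprocal eigenvector condition number are at least $(\delta/(n+p+m))^{c}$, with $c$ an absolute constant. The same holds, with a further polynomial factor in $s$, under a Gaussian density of width $s\le1$ with respect to this volume, centered at *any* such system. Under these distributions, with known order, impulse experiments and Gaussian output noise, the Ho-Kalman algorithm recovers the system matrices and all poles from polynomially many samples, even when $p=m=1$. The proof rests on a closed formula for the determinant of the Fisher Information matrix and on its factorization over series connections.

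**Index Terms**—System identification, Ho-Kalman algorithm, Fisher Information matrix, smoothed analysis, Hankel singular values.

## I. Introduction

Finite sample guarantees for partially observed Linear Time-Invariant (LTI) systems depend on how well the unknown system is conditioned. The analysis of the Ho-Kalman algorithm [2] by Oymak and Ozay [3] involves the smallest Hankel singular value $\sigma_n$. Bakshi, Liu, Moitra and Yau [4] learn a system in polynomial time when its observability and controllability matrices are well conditioned, and show that an assumption of this kind is necessary. It therefore matters how many systems satisfy it.

The negative results suggest that few do. Tsiamis and Pappas [5] construct systems with exponential sample complexity. Sun, Li and Mo [1], using bounds of Beckermann and Townsend [6], treat the whole class of stable systems with distinct real poles. For this class they prove that $\sigma_n$ decays superpolynomially in $\max\{n/m,n/p\}$, and that unbiased pole estimators need a number of samples superpolynomial in $n/(pm)$. Related bounds for systems without inputs appear in [7]. Well-conditioned examples do exist, such as separated poles on the unit circle [8]. These results leave open which behavior is the rule when $n$ is large and $p,m$ are small.

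Numerical analysis answers such questions by average-case analysis [9], [10] and smoothed analysis [11]. A small random perturbation of a real matrix makes its eigenvectors polynomially conditioned [12], [13]. This is not enough here: if $\|A\|\le\vartheta<1$, then
$$\sigma_n\le\|B\|\|C\|\,\vartheta^{\lfloor (n-1)/p\rfloor}/(1-\vartheta^2),$$
and this bound survives small changes of $A,B,C$. Likewise, the lower bounds for random block Krylov matrices in [14] are exponentially small in the number of blocks.

The data of an identification problem, however, are the impulse response and not the entries of a realization. We therefore randomize the impulse response, using the surface measure on the manifold of impulse responses of order $n$. The analogous model for tensor decomposition is studied in [15]. In our setting this measure is $\sqrt{\det\mathbf I(\theta)}\,d\theta$, where $\mathbf I$ is the Fisher Information matrix. It is the Jeffreys prior, it does not depend on the parametrization, and it asymptotically counts statistically distinguishable models [16].

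The Riemannian geometry of this manifold is studied by Hanzon [17], and orthogonal realizations of lossless systems in [18]. For scalar systems, the Fisher matrix is related to resultants [19], and exact pole variances are known [20]. The closest result we know is due to Gérard and Grellier [21]. For scalar systems with complex coefficients, their action-angle variables turn the volume into Lebesgue measure, from which the typical size of $\sigma_n$ can be read off. We treat real Multiple-Input Multiple-Output (MIMO) systems, arbitrary centers, and the poles themselves, by a different method.

Our contributions are the following:

1. We prove polynomial average-case and smoothed bounds, under the Fisher volume, for the conditioning of stable systems of Hankel norm at most one. To our knowledge these are the first such bounds that hold for all $n,p,m$.
2. We compute the determinant of the Fisher Information matrix in every canonical form, and show that the volume factorizes when a pole is split off.
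3. We deduce that the Ho-Kalman algorithm has polynomial sample complexity under these distributions. For fixed $p,m$ and fixed width, the real-pole class of [1] has probability $\exp(-\Omega(\sqrt n))$.

Section II formulates the problem and states the conditioning theorems. Section III analyzes the Fisher Information matrix and proves the main theorem. Section IV treats the sample complexity, and Section V concludes. The remaining proofs are in the Appendix.

**Notations**: $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\rho(\cdot)$ are the spectral norm, Frobenius norm and spectral radius, and ${\rm cond}(V)=\|V\|\|V^{-1}\|$. For a matrix function on the unit circle, $\|\cdot\|_2$ is the root mean square of its Frobenius norm and $\|\cdot\|_\infty$ is the supremum of its spectral norm. The projection $P_-$ keeps the negative powers of $z$. The Haar measure $dU$ on ${\rm O}(k)$ is Lebesgue measure in the entries of $\delta U\,U^\top$ above the diagonal, and its total mass is $|{\rm O}(k)|$. The letter $c$ denotes a sufficiently large absolute constant, which may change from line to line.

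## II. Smoothed Analysis of the Condition Number

### A. Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+v_k,\qquad x_0=\mathbf 0,\tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$, $y_k\in\mathbb R^m$, and the $v_k\sim\mathcal N(\mathbf 0,I_m)$ are independent. All of $A,B,C$ are **unknown**, and the poles may be complex.

We identify the system with $G(z)=C(zI-A)^{-1}B$, so that $\|G\|_2^2=\sum_k\|CA^kB\|_{\rm F}^2$. Let $O$, $Q$ and $H=OQ$ be the infinite observability, controllability and Hankel matrices. Let $\sigma_1\ge\dots\ge\sigma_n$ be the nonzero singular values of $H$. The Hankel norm $\|G\|_{\rm H}=\sigma_1$ satisfies $\|G\|_2/\sqrt p\le\|G\|_{\rm H}\le\|G\|_\infty$.

The stable systems of minimal order $n$ form a manifold $\mathcal M_n$ of dimension $d=n(p+m)$. If a unit impulse is applied to each input in a separate experiment of infinite length, the Fisher Information matrix in local coordinates $\theta$ is
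$$\mathbf I_{ab}(\theta)=\langle\partial G/\partial\theta_a,\ \partial G/\partial\theta_b\rangle .$$
The *Fisher volume* is $d{\rm Vol}=\sqrt{\det\mathbf I(\theta)}\,d\theta$. We fix the scale by working in
$$\mathcal B_n=\{G\in\mathcal M_n:\|G\|_{\rm H}\le1\},$$
which has finite volume by Lemma 2 below.

**Assumption 1.** The system $G$ is drawn from the probability measure on $\mathcal B_n$ proportional to $w\,d{\rm Vol}$, where $w>0$ and
$$|\log w(G)-\log w(G')|\le L\|G-G'\|_2 .$$
We write $\Lambda=n+p+m+L$.

The choice $w=1$, $L=0$ is the uniform distribution.

Every $G\in\mathcal M_n$ has a minimal *input-normal* realization, meaning that $AA^\top+BB^\top=I_n$. It is unique up to orthogonal similarity, and we use it unless stated otherwise. Then $QQ^\top=I_n$, and $W=O^\top O$ has eigenvalues $\sigma_i^2$.

Let $\lambda_i$ be the poles, and let $V=[r_1\ \cdots\ r_n]$ consist of unit eigenvectors of $A$. Define
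$$\chi(G)=\max\Big\{\frac1{\sigma_n},\ \frac1{1-\rho(A)},\ {\rm cond}(V)\Big\},$$
with $\chi=\infty$ if there is a repeated pole. The three terms control, respectively, the realization step, the length of the experiment, and the sensitivity of the poles.

### B. Conditioning of Typical Systems

**Theorem 1.** *Under Assumption 1, for all $n,p,m\ge1$ and $\delta\in(0,1)$,*
$$\mathbb P\big[\chi(G)\le(\Lambda/\delta)^c\big]\ge1-\delta .$$

The weight $w$ may be concentrated near any given system, however ill-conditioned that system is.

**Theorem 2.** *Let $G_0$ be any stable system of order at most $n$ with $\|G_0\|_{\rm H}\le1$, and let $0<s\le1$. Draw $G\in\mathcal B_n$ with density proportional to $\exp(-\|G-G_0\|_2^2/(2s^2))$ with respect to the Fisher volume. Then, with probability at least $1-\delta$,*
$$\|G-G_0\|_2\le s\,(n+p+m)^c\sqrt{\log\frac2{s\delta}},\qquad \chi(G)\le\Big(\frac{n+p+m}{s\delta}\Big)^c .$$

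The first inequality shows that the perturbation is small. This needs proof, because $\mathcal M_n$ could have very little volume near an ill-conditioned system.

**Remark 1.** The density $\sqrt{\det\mathbf I}$ penalizes ill-conditioning, but this alone does not give Theorem 1. An estimate of the total volume that is accurate up to a factor $c^d$ still allows one Hankel singular value to be exponentially small. The density also favors poles close to the unit circle, so it works against the bound on the stability margin.

## III. Analysis of the Fisher Information Matrix

### A. The Determinant and the Volume

Let $\mathcal N_n$ be the set of stable input-normal triples $(A,B,C)$, observable or not, modulo orthogonal similarity. Such triples are controllable, so the action is free and $\mathcal N_n$ is a manifold. It contains $\mathcal M_n$ as an open subset.

Complete $[A\ B]$ to an orthogonal matrix and define
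$$U=\begin{bmatrix}A&B\\F&D\end{bmatrix},\qquad \Phi(z)=(zI-A)^{-1}B,\qquad\Theta(z)=D+F\Phi(z).$$
Put $\omega(A)=\prod_{i<j}(1-\lambda_i\lambda_j)$. When the poles are simple, let $l_i^*$ be the rows of $V^{-1}$ and put $\kappa_i=\|l_i\|$.

**Theorem 3.**

1. *Every tangent vector of $\mathcal N_n$ has a unique representative $(\delta A,\delta B,\delta C)$ with $[\delta A\ \delta B]=E\,[F\ D]$ and $E\in\mathbb R^{n\times p}$. It satisfies*
$$\|\delta G\|_2^2={\rm tr}(E^\top WE)+\|\delta C\|_{\rm F}^2.\tag{2}$$
*Hence $d{\rm Vol}=\det(W)^{p/2}d\nu_n$, where $\nu_n$ is Lebesgue measure in $(E,\delta C)$.*

2. *The measure $\nu_n$ is the image of the following measure on ${\rm O}(n+p)\times\mathbb R^{m\times n}$:*
$$\frac{dU\,dC}{|{\rm O}(n)|\,|{\rm O}(p)|\,\omega(A)}.\tag{3}$$

3. *Let $\theta\mapsto(A,B,C)$, with $\theta\in\mathbb R^d$, be any smooth family of stable minimal realizations, with observability and controllability Gramians $W_o,W_c$. Let $J$ be the Jacobian determinant of $(T,\theta)\mapsto(TAT^{-1},TB,CT^{-1})$ at $T=I$. Then*
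$$\det\mathbf I(\theta)=J^2\,\frac{\det(W_o)^p\det(W_c)^m}{\det(I-A\otimes A)^2}.\tag{4}$$

4. *When the poles are simple, the Cramér–Rao bound for $\mathbb E|\hat\lambda_i-\lambda_i|^2$ equals $(1-|\lambda_i|^2)\,l_i^*W^{-1}l_i$. It is at most $\chi(G)^4$.*

**Remark 2.** Sun, Li and Mo [1] ask about canonical forms other than the diagonal one. A controllability form fixes $n$ columns of $[A\ B]$: $Be_a=e_i$ at the start of each chain, and $Ae_i=e_{i+1}$ along it. Under $T=I+X$ these columns vary by $Xe_i$ and $Xe_{i+1}-AXe_i$. This map is block triangular with identity diagonal, so (4) holds with $J^2=1$ when $\theta$ lists the remaining entries.

By (3), almost every system has simple nonzero poles. Indeed, the discriminant and the determinant of $A$ are polynomials in $U$. Series connections of first-order sections show that they do not vanish identically on either component of ${\rm O}(n+p)$.

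### B. Splitting Off a Pole

Take $G_1=(A_1,B_1,C_1)\in\mathcal M_{n-k}$ and $(A_2,B_2,C_2)\in\mathcal N_k$ with $A_2$ invertible. Here $\mathcal M_0=\{0\}$ has unit mass. By polar decomposition, the second triple has a unique completion with $D_2=(I-B_2^\top B_2)^{1/2}$. Define the series connection
$$A=\begin{bmatrix}A_1&B_1F_2\\ \mathbf 0&A_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1D_2\\B_2\end{bmatrix},\qquad C=[C_1\ C_2].\tag{5}$$
It is input-normal, it has a completion with $\Theta=\Theta_1\Theta_2$, and its transfer function is $G=G_1\Theta_2+C_2\Phi_2$.

Conversely, take $G\in\mathcal M_n$ and a nonzero real pole ($k=1$) or a nonreal conjugate pair ($k=2$). Place it in the lower block of a real Schur form. Orthonormality of the rows of $[A\ B]$ then gives the form (5). If the poles are simple, both factors are determined by this choice.

The upper left block of $W$ is the Gramian $W_1$ of $G_1$. Let $\Gamma$ be its Schur complement in $W$, and put
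$$\Pi=\prod_{\lambda\in\lambda(A_2)}\ \prod_{\lambda'\in\lambda(A_1)}\left|\frac{\lambda-\lambda'}{1-\lambda\overline{\lambda'}}\right|\le1,$$
where $\lambda(\cdot)$ is the spectrum. For $\Delta\in\mathbb R^{m\times k}$, let $W_\Delta$ be the observability Gramian of $(A_2,\Delta)$.

**Lemma 1.** *Under the map (5),*
$$d{\rm Vol}(G)=\Pi\,\det(\Gamma)^{p/2}\,d{\rm Vol}(G_1)\,d\nu_k.\tag{6}$$
*Moreover, for fixed $G_1,A_2,B_2$:*

1. *$\|G_1\|_{\rm H}\le\|G\|_{\rm H}$ and $\|G-G_1\|_2\le\sqrt2\,\|B_2\|_{\rm F}\|G\|_{\rm H}$.*
2. *The set of $C_2$ for which $\|G\|_{\rm H}\le1$ has Frobenius diameter at most $2\|B_2\|_{\rm F}$.*
3. *There is a value $C_2^0$ of $C_2$ for which $\|G\|_{\rm H}=\|G_1\|_{\rm H}$.*
4. *Along $C_2=C_2^0+t\Delta$, the function $\det\Gamma$ is a polynomial in $t$ of degree at most $2k$. The coefficient of $t^{2k}$ is at least $\Pi^2\det W_\Delta$.*

We use (6) to compare volumes of different orders, in the way that particles are deleted and inserted in statistical mechanics. Deletion shows that a pole very close to the circle accounts for little volume. Insertion shows that a pole at inverse polynomial distance accounts for much more.

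**Lemma 2.** *We have ${\rm Vol}(\mathcal B_n)\le(n+p+m)^{cd}$. Under Assumption 1, for every $\varepsilon\in(0,1)$,*
$$\mathbb P[\rho(A)>1-\varepsilon]\le\Lambda^c\varepsilon .$$

### C. Eigenvectors and Hankel Singular Values

Once the margin is controlled, the density is locally a power of a polynomial times a slowly varying factor. The poles are bounded algebraic functions of $U$, so they cannot move fast on a set of large measure. Degree arguments of this general kind go back to [9].

**Lemma 3.** *Under Assumption 1, let $\mathcal G$ be the event $\rho(A)\le1-\varepsilon$. Then, for every $\alpha>0$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_i\kappa_i\Big]\le(\Lambda/\varepsilon)^c,\qquad\mathbb P\Big[\mathcal G,\ \min_i\|Cr_i\|\le\alpha\Big]\le(\Lambda/\varepsilon)^c\alpha .$$

*Proof of Theorem 1.* Transposition preserves both norms and the poles. Hence $G^\top$ satisfies Assumption 1 with $p$ and $m$ exchanged. Let $\kappa_i'$ be the numbers $\kappa_i$ of $G^\top$.

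Apply Lemma 2 with $\varepsilon=\delta\Lambda^{-c}$. Then apply Lemma 3 to $G$ and $G^\top$, together with Markov's inequality. With probability at least $1-\delta$, each of
$$\frac1{1-\rho(A)},\qquad\sum_i\kappa_i,\qquad\sum_i\kappa_i',\qquad\max_i\frac1{\|Cr_i\|}$$
is at most $(\Lambda/\delta)^c$. Since ${\rm cond}(V)\le\sqrt n\sum_i\kappa_i$, it remains to bound $\sigma_n$.

In the diagonal realization, the controllability Gramian is $P=V^{-1}V^{-*}$, and $\kappa_i^2=P_{ii}(P^{-1})_{ii}$. This expression does not depend on the scaling of the modes. The corresponding Gramian of $G^\top$ is the transpose of $X=V^*WV$. Therefore $(\kappa_i')^2=X_{ii}(X^{-1})_{ii}$.

Since $X_{ii}=\|Cr_i\|^2/(1-|\lambda_i|^2)\ge\|Cr_i\|^2$, we obtain
$$\sigma_n^{-2}=\|VX^{-1}V^*\|\le n\,{\rm tr}(X^{-1})\le n\sum_i\frac{(\kappa_i')^2}{\|Cr_i\|^2}\le(\Lambda/\delta)^c.\qquad\blacksquare$$

## IV. Analysis of Sample Complexity

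Collect $N$ independent trajectories of length $2K$, of which $N/p$ are impulse responses of each input. Averaging gives estimates of $CA^kB$ for $0\le k<2K$. From these, form estimates $\widehat H$ and $\widehat H^+$ of
$$H_K=(CA^{i+j}B)_{0\le i,j<K},\qquad H_K^+=(CA^{i+j+1}B)_{0\le i,j<K}.$$
Let $\mathcal U\Sigma\mathcal V^\top$ be the rank-$n$ truncated singular value decomposition of $\widehat H$. The Ho-Kalman algorithm returns
$$\widehat A=\Sigma^{-1/2}\mathcal U^\top\widehat H^+\mathcal V\Sigma^{-1/2},\quad\widehat B=\Sigma^{-1/2}\mathcal U^\top\widehat H(:,1{:}p),\quad\widehat C=\widehat H(1{:}m,:)\mathcal V\Sigma^{-1/2}.$$

**Theorem 4.** *Suppose that Assumption 1 holds and $n$ is known, and let $\epsilon,\delta\in(0,1)$. There are*
$$K\le(\Lambda/\delta)^c,\qquad N\le(\Lambda/\delta)^c\epsilon^{-2},$$
*depending only on $n,p,m,L,\delta,\epsilon$, for which the following holds with probability at least $1-\delta$ over the system and the noise. For some invertible $S$,*
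$$\max\big\{\|S\widehat AS^{-1}-A\|,\ \|S\widehat B-B\|,\ \|\widehat CS^{-1}-C\|\big\}\le\epsilon,$$
*and the eigenvalues of $\widehat A$ can be ordered so that $\max_i|\hat\lambda_i-\lambda_i|\le\epsilon$.*

This is consistent with [1], because typical systems have very few real poles.

**Corollary 1.** *Suppose that Assumption 1 holds, and let $\mu=\min\{p,m\}$. With probability at least $1-\delta$:*

1. *at most $c\mu\log^2(\Lambda/\delta)$ poles are real;*
2. *for every $t\in(0,1)$, at most $c\mu t^{-1}\log(\Lambda/\delta)$ poles have modulus at most $1-t$.*

*In particular, the probability that all poles are real is at most $\Lambda\exp\big(-\sqrt{n/(c\mu)}\big)$.*

**Remark 3.** If the physics forces real poles, as in heat conduction, Assumption 1 does not hold and the lower bound of [1] applies in full. Theorems 2 and 4 show that this difficulty comes from the constraint on the poles, and not from the ratios $n/p$, $n/m$ or $n/(pm)$ alone.

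## V. Conclusion

We have computed the Fisher volume element of stable MIMO systems and shown that it factorizes over series connections. Within the Hankel unit ball, almost all of this volume is carried by polynomially conditioned systems, both globally and near every given system. For these systems the Ho-Kalman algorithm finds all poles from polynomially many samples. The exponent $c$ produced by the proof is large and has not been optimized. Its sharp value remains open, as does the corresponding result for the Fisher volume of models with process noise.

## Appendix

### A. Preliminaries

We use four classical results.

- **Nehari–Page theorem** [22]. For a stable rational $G$ there is a bounded $\Psi$ with $P_-\Psi=G$ and $\|\Psi\|_\infty=\|G\|_{\rm H}$. If $G$ is real, $\Psi$ can be taken with real Fourier coefficients.
- **Markov's polynomial inequality.** A real polynomial $q$ of degree $k$ satisfies $\max|q'|\le(k^2/h)\max|q|$ on $[-h,h]$.
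- **Remez inequality** [23]. Let $q$ be a real polynomial of degree $k$, let $\mathcal K\subset\mathbb R^M$ be a convex body, and let $\mathcal E\subset\mathcal K$ have positive measure. Then $\sup_{\mathcal K}|q|\le(4M|\mathcal K|/|\mathcal E|)^k\sup_{\mathcal E}|q|$.
- **Bauer–Fike theorem** [24]. If $V$ diagonalizes $A$, the eigenvalues of $A$ and $A'$ can be matched within $2n\,{\rm cond}(V)\|A'-A\|$.

The first bound of the next lemma is a weak form of a theorem of Davies and Simon [25].

**Lemma 4.** *If $X$ is a $k\times k$ contraction with $\rho(X)\le1-\varepsilon$, then $\|(zI-X)^{-1}\|\le2k/\varepsilon$ for $|z|\ge1$.*

*Suppose further that $(U,C)$ satisfies $\rho(A)\le1-\varepsilon$ and $\|G\|_{\rm H}\le1$. Let $U'$ be orthogonal, with $\|U'-U\|\le h$ and $\|C'-C\|\le h$, where $h\le\varepsilon/(8n^4)$. Then $A'$ is stable and $\|G'-G\|_\infty\le cn^2h/\varepsilon^2$. The logarithms of $\omega(A)$ and $\det(I-A\otimes A)$ change by at most $cn^4h/\varepsilon$.*

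*Proof.* In a Schur basis, $Y=(I-X/z)^{-1}$ is triangular, $Y+Y^*\succeq0$, and $|Y_{ii}|\le1/\varepsilon$. The $2\times2$ principal minors of $Y+Y^*$ give $|Y_{ij}|\le2/\varepsilon$. This proves the first bound.

A Neumann series now bounds the resolvent of $A'$ by $4n/\varepsilon$ on $|z|\ge1$. Since $\|B\|\le1$ and $C^\top C\preceq W\preceq I$, the resolvent identity bounds $G'-G$.

Finally, apply the first bound to $X=A\otimes A$. The quantity $\omega(A)$ is the determinant of the restriction of $I-A\otimes A$ to skew-symmetric matrices. Each of the two determinants is therefore multiplied by $\det(I+Y')$, where $Y'$ has size at most $n^2$ and norm at most $4n^2h/\varepsilon$. ∎

We extend $\log w$ to an $L$-Lipschitz function on all square-summable impulse responses. Put $Z_j=\int_{\mathcal B_j}w\,d{\rm Vol}$ for $0\le j\le n$, and $Z_j=0$ for $j<0$. The dilation $G\mapsto tG$ multiplies volume by $t^{j(p+m)}$. Since $d\le\Lambda^2$ and $L\sqrt p\le\Lambda^2$,
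$$\int_{\{G\in\mathcal M_j:\ \|G\|_{\rm H}\le1+\Lambda^{-2}\}}w\,d{\rm Vol}\le e^2Z_j.\tag{7}$$

### B. Proof of Theorem 3

From $U\begin{bmatrix}\Phi\\I\end{bmatrix}=\begin{bmatrix}z\Phi\\ \Theta\end{bmatrix}$ we see that $\Theta$ is unitary on the circle. Multiplying by $U^\top$ gives
$$\Phi\Theta^{-1}=(I-zA^\top)^{-1}F^\top,\qquad\Theta^{-1}=D^\top+zB^\top\Phi\Theta^{-1}.\tag{8}$$
Neither function contains negative powers of $z$.

1) A variation that preserves input-normality has the form $[\delta A\ \delta B]=\Omega[A\ B]+E[F\ D]$, with $\Omega$ skew. The similarity generated by a skew matrix $X$ has $\Omega=X-AXA^\top$. On skew matrices this map is invertible, with determinant $\omega(A)>0$. Thus each tangent vector has exactly one representative with $\Omega=\mathbf 0$.

For that representative, $\delta\Phi=(zI-A)^{-1}E\Theta$, and so
$$\delta G\,\Theta^{-1}=C(zI-A)^{-1}E+\delta C\,\Phi\Theta^{-1}.$$
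The two terms are orthogonal by (8). Their squared norms are the two terms of (2).

2) Almost every $U$ gives a stable $A$. Indeed, $A$ is a contraction, and $\det(I-A\otimes A)$ vanishes identically on neither component of the group.

The fibers of the map to $\mathcal N_n$ are the free orbits of ${\rm O}(n)\times{\rm O}(p)$, where the second factor changes the completion. Write
$$\delta U\,U^\top=\begin{bmatrix}\Omega&E\\-E^\top&\Omega'\end{bmatrix}.$$
The orbit direction $(X,X')$ has $\Omega=X-AXA^\top$ and $\Omega'=X'-FXF^\top$. Splitting the tangent space into orbit directions and directions with $\Omega=\Omega'=\mathbf 0$ therefore has Jacobian $\omega(A)$. Integration over the fibers gives (3).

3) A fixed similarity $T_0$ multiplies $J^2$ by $|\det T_0|^{2(p-m)}$, and the fraction in (4) by its reciprocal. We may thus assume that the realization is input-normal at the point considered.

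Now let $\Omega$ and $X$ range over all $n\times n$ matrices. The change of variables $[\delta A\ \delta B]\mapsto(\Omega,E)$ is orthogonal, and $X\mapsto X-AXA^\top$ has determinant $\det(I-A\otimes A)$. Hence
$$|J|=\det(I-A\otimes A)\,\big|\det\partial(E,\delta C)/\partial\theta\big|,$$
where $(E,\delta C)$ is the representative of part 1. Combining this with (2) gives (4).

4) First-order perturbation theory and $A^\top A+F^\top F=I$ give
$$\delta\lambda_i=l_i^*EFr_i,\qquad\|Fr_i\|^2=1-|\lambda_i|^2.\tag{9}$$
The Cramér–Rao bound is the sum of $|\delta\lambda_i|^2$ over an orthonormal basis of the tangent space. Only the basis vectors $E=W^{-1/2}e_je_a^\top$ contribute, and their sum is the stated value. Finally, $\|l_i\|\le\chi$ and $\|W^{-1}\|\le\chi^2$. ∎

### C. Proof of Lemma 1

For any representative of a tangent vector, $\delta\Phi=X\Phi+(zI-A)^{-1}E\Theta$ with $X$ skew. By (8), $E$ is the coefficient of $z^{-1}$ in $\delta\Phi\,\Theta^{-1}$.

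In (5) we have $\Phi=\begin{bmatrix}\Phi_1\Theta_2\\ \Phi_2\end{bmatrix}$. Write $\Theta_1^{-1}=\sum_{j\ge0}\Xi_jz^j$. The variations act as follows:

- Varying $C_1,C_2$ gives $E=\mathbf 0$ and $\delta C=[\delta C_1\ \delta C_2]$.
- Varying $E_1$ gives an $E$ with upper block $E_1$ and lower block zero.
- Varying $E_2$ gives an $E$ with lower block $\sum_jA_2^jE_2\Xi_j$.

The differential is thus block triangular. Triangularizing $A_2$ over $\mathbb C$ shows that its determinant is $\prod_{\lambda\in\lambda(A_2)}\det\Theta_1^{-1}(\lambda)$.

To evaluate it, multiply $\begin{bmatrix}zI-A_1&-B_1\\F_1&D_1\end{bmatrix}$ on the right by $U_1^\top$ and take determinants. This gives
$$\det(zI-A_1)\det\Theta_1(z)=\pm\det(I-zA_1).$$
Hence $d\nu_n=\Pi\,d\nu_{n-k}\,d\nu_k$. Since $\det W=\det W_1\det\Gamma$, equation (6) follows.

1) We have $\|W_1\|\le\|W\|$, which is the first inequality. By (8), $G_1=P_-(G\Theta_2^{-1})$. Applying the Hankel operator of $G$ to the columns of $I-\Theta_2^{-1}$ gives
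$$\|G-G_1\|_2\le\|G\|_{\rm H}\|I-\Theta_2^{-1}\|_2 .$$
Moreover, $\|I-\Theta_2^{-1}\|_2^2=2\,{\rm tr}(I-D_2)\le2\|B_2\|_{\rm F}^2$.

2) If two such values of $C_2$ differ by $\Delta$, then $\|W_\Delta\|^{1/2}=\|\Delta\Phi_2\|_{\rm H}\le2$. Hence
$$\|\Delta\|_{\rm F}^2=\|\Delta\Phi_2\|_2^2={\rm tr}(B_2^\top W_\Delta B_2)\le4\|B_2\|_{\rm F}^2 .$$

3) Let $\Psi=G_1+\sum_{j\ge0}\Psi_jz^j$ be a real Nehari extension of $G_1$. Then
$$P_-(\Psi\Theta_2)=G_1\Theta_2+\Big(\sum_j\Psi_jF_2A_2^j\Big)\Phi_2 .$$
Its Hankel norm is at most $\|\Psi\|_\infty=\|G_1\|_{\rm H}$. Take $C_2^0$ to be the sum in parentheses.

4) Let $O_1$ and $O_\Delta$ be the observability matrices of $(A_1,C_1)$ and $(A_2,\Delta)$. Let $P^\perp$ be the projection onto the orthogonal complement of the range of $O_1$. The matrix $\Gamma$ is the Gram matrix of the last $k$ columns of $P^\perp O$. Adding $t\Delta$ to $C_2$ adds $tP^\perp O_\Delta$ to these columns. The coefficient of $t^{2k}$ is therefore $\det(O_\Delta^\top P^\perp O_\Delta)$.

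Let $\beta$ be the scalar Blaschke product whose zeros are the eigenvalues of $A_1$, and let $\mathcal S$ be the backward block shift. The operator $\beta(\mathcal S)$ is a contraction. It annihilates $O_1$ and maps $O_\Delta$ to $O_\Delta\beta(A_2)$. Thus
$$O_\Delta^\top P^\perp O_\Delta\succeq\beta(A_2)^\top W_\Delta\,\beta(A_2).$$
Since $|\det\beta(A_2)|=\Pi$, the claim follows. ∎

### D. Proof of Lemma 2

Let $k\in\{1,2\}$. On the region $\|B_2\|_{\rm F}\le1/2$, write
$$A_2=(I-B_2B_2^\top)^{1/2}R,\qquad R\in{\rm O}(k).$$
The map $(R,B_2)\mapsto[A_2\ B_2]$ is bi-Lipschitz with absolute constants. By (3), on this region $\nu_k$ is, within a factor $c^{p}$, the image of
$$dR\,dB_2\,dC_2/\omega(A_2).\tag{10}$$
For $k=1$ we have $\omega=1$. For $k=2$ we have $\omega=1-\det A_2\ge\|B_2\|_{\rm F}^2/4$ for every $B_2$. Unit balls and spheres of dimension at most $2(p+m)$ have measure between $\Lambda^{-c(p+m)}$ and $c$.

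**Step 1: Finite volume.** Almost every $G\in\mathcal B_j$ has the form (5) with $k=1$ or $k=2$. By Lemma 1, $G_1\in\mathcal B_{j-k}$, and $C_2$ lies in a ball of radius $2\|B_2\|_{\rm F}$. Also $\Pi\le1$ and $\Gamma\preceq I$.

The ratio $(2\|B_2\|_{\rm F})^{km}/\omega$ is at most $c^m$, and the manifold of matrices $[A_2\ B_2]$ with orthonormal rows has volume at most $c$. Thus (6) gives
$${\rm Vol}(\mathcal B_j)\le c^{p+m}\big({\rm Vol}(\mathcal B_{j-1})+{\rm Vol}(\mathcal B_{j-2})\big),$$
and the first assertion follows by induction.

**Step 2: Deletion.** Let $\varepsilon\le1/(100\Lambda^2)$. Let $Y_{j,1}(\varepsilon)$ be the $w$-weighted volume of the systems in $\mathcal B_j$ with a real pole of modulus greater than $1-\varepsilon$. Define $Y_{j,2}(\varepsilon)$ in the same way for nonreal poles.

Split off that pole or pair. Then
$$\|B_2\|_{\rm F}^2\le k\big(1-(\det A_2)^2\big)\le8\varepsilon.\tag{11}$$
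Consequently $\|G-G_1\|_2\le4\sqrt\varepsilon$ and $w(G)\le e\,w(G_1)$.

Integrate (6) as in Step 1, using (10). Up to a factor $c^{p+m}$, the integral over $(R,B_2,C_2)$ is at most $\varepsilon^{(p+m)/2}$ for $k=1$ and $\varepsilon^{p+m-1}$ for $k=2$. In both cases,
$$Y_{j,k}(\varepsilon)\le(c\varepsilon)^{(p+m)/2}Z_{j-k}.\tag{12}$$

**Step 3: Insertion.** Fix $G_1\in\mathcal B_{j-k}$ and $\tau\in(0,1)$. Let $R=1$ if $k=1$, and let $R$ be a rotation by an angle in $[\pi/3,2\pi/3]$ if $k=2$. Call $R$ *admissible* if its eigenvalues are at distance at least $\tau$ from the poles of $G_1$.

Put $b=\tau/(c\Lambda^2)$. Take an admissible $R$ and $b\le\|B_2\|_{\rm F}\le2b$. Then $\|A_2-R\|\le4b^2$, and each eigenvalue $\lambda$ of $A_2$ satisfies $b^2/4\le1-|\lambda|^2\le4b^2$. For each pole $\lambda'$ of $G_1$,
$$1-\left|\frac{\lambda-\lambda'}{1-\lambda\overline{\lambda'}}\right|^2=\frac{(1-|\lambda|^2)(1-|\lambda'|^2)}{|1-\lambda\overline{\lambda'}|^2}\le\frac{16b^2}{\tau^2}.$$
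There are at most $2n$ such factors, so $\Pi\ge1/2$.

All eigenvalues of $W_\Delta$ are comparable, with absolute constants, to $\|\Delta\|_{\rm F}^2/b^2$. This is immediate for $k=1$. For $k=2$, the matrix $[r\ \bar r]$ of unit eigenvectors of $A_2$ is within $O(b^2)$ of a unitary matrix. In this basis, $W_\Delta$ has diagonal entries $\|\Delta r\|^2/(1-|\lambda|^2)$. Its off-diagonal entries have modulus at most $\|\Delta r\|^2/|1-\lambda^2|\le\|\Delta r\|^2$, which proves the claim.

Now take $C_2=C_2^0+t\Delta$ with $\|\Delta\|_{\rm F}=b^2$ and $t\in[1/2,1]$. By Lemma 1,
$$\|G\|_{\rm H}\le1+\|W_\Delta\|^{1/2}\le1+\Lambda^{-2},\qquad w(G)\ge w(G_1)/e .$$
The polynomial $t\mapsto\det\Gamma$ has at most four roots, and its leading coefficient is at least $b^4/c$. The values $t\in[1/2,1]$ at distance at least $1/32$ from all roots have measure at least $1/4$. For these values, $\det\Gamma\ge b^4/c$.

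Integrate (6) over $C_2$ in polar coordinates and over $B_2$, using $\omega\le1$. For each admissible $R$ the result is at least $(\tau/\Lambda)^{c(p+m)}w(G_1)$. Almost every $G$ is obtained at most $n$ times, and (7) bounds the weighted volume of all systems obtained.

For $k=2$ and $\tau=1/(10n)$, at least half of the angles are admissible, whatever $G_1$ is. For $k=1$, the value $R=1$ is admissible whenever $\rho(A_1)\le1-\tau$. Hence, for $j\le n$,
$$Z_{j-2}\le\Lambda^{c(p+m)}Z_j,\tag{13}$$
$$Z_{j-1}-Y_{j-1,1}(\tau)-Y_{j-1,2}(\tau)\le(\Lambda/\tau)^{c(p+m)}Z_j.\tag{14}$$

**Step 4: Conclusion.** Let $\tau=\Lambda^{-c}$ with a large enough exponent. By (12) and (13),
$$Y_{n-1,2}(\tau)\le\tfrac12Z_{n-1},\qquad Y_{n-1,1}(\tau)\le Z_{n-2}\le\Lambda^{c(p+m)}Z_n .$$
Then (14) gives $Z_{n-1}\le\Lambda^{c(p+m)}Z_n$. Using (12) with $j=n$,
$$\mathbb P[\rho(A)>1-\varepsilon]\le(\Lambda^c\varepsilon)^{(p+m)/2}.$$
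Since $p+m\ge2$, this proves the lemma for $\varepsilon\le1/(100\Lambda^2)$. For larger $\varepsilon$ the stated bound exceeds one. ∎

### E. Proof of Lemma 3

By Theorem 3, we may sample $x=(U,C)$ with density proportional to
$$f(x)=w(G)\det(W)^{p/2}\,\omega(A)^{-1}\,\mathbf 1\{\|G\|_{\rm H}\le1\}$$
with respect to $dU\,dC$. Define $f^+$ in the same way with the bound $1+\Lambda^{-2}$. By (7), $\int f^+\le e^2\int f$.

Cramer's rule for $W-A^\top WA=C^\top C$ shows that
$$q(U,C)=\det(I-A\otimes A)^n\det W\tag{15}$$
is a polynomial of degree at most $2n^3$.

Let $\gamma_\theta$ be one of the following flows. Each of them preserves $dU\,dC$.

- (a) Rotate rows $j$ and $n+a$ of $U$ by the angle $\theta$, where $j\le n$ and $a\le p$.
- (b) Add $\theta$ to the entry $C_{1j}$.

**Step 1: The density along a flow.** Let $x\in\mathcal G$ with $f(x)>0$, and let $h=(\varepsilon/\Lambda)^c$. By Lemma 4, on $|\theta|\le h$ the Hankel norm stays at most $1+\Lambda^{-2}$. On the same interval, each of $w$, $\omega$ and $\det(I-A\otimes A)^{np/2}$ varies by a factor of at most 2.

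It follows that $f^+(\gamma_\theta x)$ is, within an absolute factor, proportional to $\tilde q(t)^{p/2}$, where $\tilde q$ is a polynomial of degree at most $4n^3$ that is nonnegative on this interval. In case (b), $t=\theta$ and $\tilde q=q$. In case (a), $t=\tan(\theta/2)$ and $\tilde q=(1+t^2)^{2n^3}q$.

By Markov's polynomial inequality, $\tilde q\ge(1-\frac1{2p})\max\tilde q$ on a subinterval of length at least $h/(cpn^6)$. Therefore
$$f(x)\le(\Lambda/\varepsilon)^c\int_{-1}^1f^+(\gamma_\theta x)\,d\theta .$$
Multiply by a function $g(x)\ge0$, integrate, and use the invariance of $dU\,dC$. This yields
$$\mathbb E[\mathbf 1_{\mathcal G}\,g]\le(\Lambda/\varepsilon)^c\ \operatorname*{ess\,sup}_x\int_{-1}^1g(\gamma_\theta x)\,d\theta.\tag{16}$$

**Step 2: Eigenvectors.** Use flow (a) with $g=\sum_i|d\lambda_i/d\theta|$. For almost every $x$, the poles along the flow are simple except at finitely many angles. They form continuous, piecewise analytic branches in the closed unit disk.

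If ${\rm Re}\,\lambda_i(\theta)=\xi$, then $\det(A\otimes I+I\otimes A-2\xi I)=0$. For all but finitely many $\xi$, this determinant is a nonzero trigonometric polynomial in $\theta$ of degree at most $n^2$. It then has at most $2n^2$ zeros. Integrating this count over $\xi\in[-1,1]$ bounds the total variation of ${\rm Re}\,\lambda_i$ by $4n^2$.

The same argument with $A\otimes I-I\otimes A-2\mathrm i\xi I$ applies to ${\rm Im}\,\lambda_i$. Thus the integral in (16) is at most $8n^3$.

Flow (a) has $E=e_je_a^\top$. By (9), on $\mathcal G$,
$$\sum_{j,a}\Big|\frac{d\lambda_i}{d\theta}\Big|\ge\|l_i\|\,\|Fr_i\|\ge\kappa_i\sqrt\varepsilon .$$
Summing (16) over the $np$ flows proves the first assertion.

**Step 3: Amplitudes.** Use flow (b) with
$$g=\sum_i\mathbf 1\{|(r_i)_j|\ge n^{-1/2},\ \|Cr_i\|\le\alpha\}.$$
The integral in (16) is at most $2n^{3/2}\alpha$. Every unit vector has an entry of modulus at least $n^{-1/2}$, so summing over $j$ proves the second assertion. ∎

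### F. Proof of Theorem 2

On $\mathcal B_n$ we have $\|G-G_0\|_2\le2\sqrt p$. Thus Assumption 1 holds with $L=2\sqrt p/s^2$, and Theorem 1 bounds $\chi(G)$ with probability at least $1-\delta/2$.

Put $\Lambda_0=n+p+m$. We show below that
$${\rm Vol}\{G\in\mathcal B_n:\|G-G_0\|_2\le s\}\ge(s/2)^{\Lambda_0^c}.\tag{17}$$
Together with the volume bound of Lemma 2, this gives
$$\mathbb P[\|G-G_0\|_2>ts]\le e^{(1-t^2)/2}\,(2/s)^{\Lambda_0^c},$$
which proves the theorem.

**Step 1: A nearby system with a margin.** Let $\varepsilon=(s/(16n))^2$. Split off from $G_0$, one after another, all real poles and conjugate pairs of modulus greater than $1-\varepsilon$. By Lemma 1 and (11), the Hankel norm does not increase, and the system moves by at most $4n\sqrt\varepsilon=s/4$. Then multiply it by $1-s/(4\sqrt p)$, which moves it by at most a further $s/4$.

Restore the state dimension to $n$ by a series connection. Use this system, with any completion, as the second factor, and a delay line with $C_1=\mathbf 0$ as the first. We obtain a point $(U_0,C_0)$ with spectral radius at most $1-\varepsilon$. After changing the sign of the last row if necessary, $\det U_0=1$.

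By Lemma 4, all observable points within $h=(s/\Lambda_0)^c$ of $(U_0,C_0)$ map into the set in (17). By Theorem 3, the volume density there is at least $2^{-\Lambda_0^c}q^{p/2}$, with $q$ as in (15). It remains to bound $q$ from below.

**Step 2: A lower bound on $q$.** The delay line $z^{-n}e_1e_1^\top$ has a realization $(U_*,C_*)$ with $\det U_*=1$, $W=I$ and $q=1$. By Lemma 4, $q\ge1/2$ within distance $\tau=\Lambda_0^{-c}$ of this point.

By adjusting the rotation angles of $U_*U_0^\top$, we find $U'$ within $\tau$ of $U_*$ such that $U'U_0^\top$ has no eigenvalue within angle $\tau/2$ of $-1$. Hence $U'=U(X')$ for a skew matrix $X'$ with $\|X'\|\le4/\tau$, where
$$U(X)=(I+X)(I-X)^{-1}U_0 .$$

The function $\det(I-X)^{2n^3}q(U(X),C)$ is a polynomial in $(X,C)$. It has degree at most $\Lambda_0^c$ and at most $\Lambda_0^2$ variables, and its value at $(X',C_*)$ is at least $1/2$.

Apply the Remez inequality on a ball of radius $\Lambda_0^c$. It shows that this polynomial is at least $(s/2)^{\Lambda_0^c}$ on half of the ball of radius $h/2$ around $(\mathbf 0,C_0)$. On that small ball, $\det(I-X)\le2$, and $X\mapsto U(X)$ is bi-Lipschitz with absolute constants. Integrating the density over it proves (17). ∎

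### G. Proof of Theorem 4

With probability at least $1-\delta/2$, we have $\chi(G)\le\bar\chi=(2\Lambda/\delta)^c$. Choose $K=\lceil\bar\chi\log(4\bar\chi^2)\rceil$. Then $\|A^K\|\le\bar\chi e^{-K/\bar\chi}\le1/(4\bar\chi)$.

Write $H_K=O_KQ_K$. Since $\|O\|\le1$ and $\|Q\|=1$, truncation changes $H$ by at most $2\|A^K\|$. So the $n$-th singular value of $H_K$ is at least $1/(2\bar\chi)$.

Let $\eta=\epsilon/(64n\bar\chi^3)$ and
$$N=p\,\big\lceil2K^2pm\,\eta^{-2}\log(8Kpm/\delta)\big\rceil .$$
By the Gaussian tail bound, with probability at least $1-\delta/2$ all $2Kpm$ estimated entries are accurate to $\eta/(K\sqrt{pm})$. The errors $\mathcal E=\widehat H-H_K$ and $\mathcal E^+=\widehat H^+-H_K^+$ then have norm at most $\eta$.

Put $T=Q_K\mathcal V$ and $S=T\Sigma^{-1/2}$. We have $\|T\|\le1$. Weyl's inequality and the identity $(\mathcal U^\top O_K)T=\Sigma-\mathcal U^\top\mathcal E\mathcal V$ give $\|\Sigma^{-1}\|\le4\bar\chi$ and $\|T^{-1}\|\le4\bar\chi$.

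Using $H_K\mathcal VT^{-1}=O_K$ and $\mathcal U^\top\widehat H\mathcal V=\Sigma$, we find
$$\begin{aligned}
S\widehat AS^{-1}-A&=T\Sigma^{-1}\mathcal U^\top\big(\mathcal E^+\mathcal VT^{-1}-\mathcal E\mathcal VT^{-1}A\big),\\
S\widehat B-B&=T\Sigma^{-1}\mathcal U^\top\big(\mathcal E(:,1{:}p)-\mathcal E\mathcal VT^{-1}B\big),\\
\widehat CS^{-1}-C&=\mathcal E(1{:}m,:)\,\mathcal VT^{-1}.
\end{aligned}$$
Each has norm at most $32\bar\chi^2\eta=\epsilon/(2n\bar\chi)$. The Bauer–Fike theorem gives the bound on the poles. ∎

### H. Proof of Corollary 1

The argument uses rational approximation, as in [1] and [6]. By transposition we may assume that $\mu=p$. Write $\chi=\chi(G)$.

The matrix $I-A^\top A=F^\top F$ has rank at most $p$. For real $|a|<1$ and $X=(A-aI)(I-aA)^{-1}$,
$$I-X^\top X=(1-a^2)(I-aA^\top)^{-1}(I-A^\top A)(I-aA)^{-1}.$$
The rank of $I-X^\top X$ is subadditive under products of matrices. So if $\beta$ is a Blaschke product with $k$ real zeros, then $\beta(A)$ is isometric on a subspace of codimension at most $kp$.

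On the span of the eigenvectors with $|\beta(\lambda_i)|\le1/(2\chi)$, the matrix $\beta(A)$ has norm at most $1/2$. Hence there are at most $kp$ such poles.

For the first assertion, place zeros at $\tanh j$ for the integers $|j|\le\lceil\log(2\chi)\rceil$, each with multiplicity $\lceil\log_2(2\chi)\rceil$. Every real pole has modulus at most $1-1/\chi$. It therefore equals $\tanh x$ with $|x-j|\le1/2$ for one of these $j$. The corresponding factor has modulus $\tanh|x-j|<1/2$, so $|\beta|\le1/(2\chi)$ at every real pole.

For the second assertion, take $\beta(z)=z^k$ with $k=\lceil t^{-1}\log(2\chi)\rceil$.

Both assertions now follow from Theorem 1. The final statement follows by choosing $\delta$ so that the bound on the number of real poles equals $n/2$. ∎
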